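# Private Entropy Estimation Beyond Trees: A Cubic Lower Bound for Ising Models and a Linear Algorithm for Ferromagnets

Claude

*Autonomous unpublished manuscript*

## Abstract

A server wants to estimate the Shannon entropy of a distribution on $d$ variables. Each sample is held by a different user, who requires $\alpha$-local differential privacy. Bravo-Hermsdorff, Busa-Fekete, Ghavamzadeh, Muñoz Medina and Syed showed that $\tilde O(d/\alpha^2)$ users suffice for any fixed error per variable when the distribution is tree-structured. We study how far this extends beyond trees.

We prove that Ising models require $\Omega(d^3/\alpha^2)$ users. The bound holds for all sequentially interactive algorithms, with messages of any length, even when the external field is zero and the interaction has rank one. Its proof rests on a Hardy-type inequality which shows that one user can increase the server's Fisher information by a factor of only $1+O(\alpha^2/d^2)$.

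Neither cycles nor strong couplings suffice to cause this blow-up. For zero-field ferromagnets, on an arbitrary unknown graph and at any temperature, the sample complexity is $\Theta(d/\alpha^2)$, with one bit per user. The same holds for attractive models with arbitrary fields and interactions of bounded order and total strength $O(d)$.

## 1 Introduction

When data stays on users' devices, the cost of an estimate is the number of users who must send a privatized message. For the entropy of a high-dimensional vector, this cost is prohibitive unless the distribution has some structure. Bravo-Hermsdorff et al. [7] assumed a Markov random field on a tree and obtained a cost nearly linear in the dimension. They closed by asking whether richer dependence can also be handled efficiently.

Their application to browser fingerprinting shows why the question matters. Device attributes such as installed fonts come in overlapping bundles, and the resulting dependence graph has many cycles. The method of [7] then fails at its first step, the Chow–Liu identity [9], which expresses the entropy through a maximum spanning tree.

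In this paper we remove the tree assumption for Boolean variables. The outcome depends on the signs of the interactions. An Ising model is *unfrustrated* if complementing some variables makes all couplings nonnegative, and *frustrated* otherwise. A model on a tree is always unfrustrated. We show that zero-field unfrustrated models have linear sample complexity on every graph, while frustrated ones can require a cubic number of users.

### 1.1 Our contributions

- A lower bound of $\Omega(d^3/\alpha^2)$ users for estimating the entropy of a zero-field Ising model within $\epsilon_0d$, where $\epsilon_0$ is an absolute constant (Theorem 6.1). The hard models have only $d$ parameters, and each user may compute on their entire sample.
- An algorithm with error $\epsilon d$ that uses $O(d/\alpha^2)$ users for fixed $\epsilon$ (Theorem 5.2). It covers all unfrustrated zero-field Ising models, attractive models of bounded order and linear total strength, and all Boolean trees. Each user reads a bounded number of variables and sends one bit. The dependence on $d$ and $\alpha$ is optimal (Theorem 5.3). The dependence on $1/\epsilon$ is triply exponential.

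## 2 Related Work

Issartel [15] studies locally private entropy estimation without structural assumptions. There the cost depends polynomially on the alphabet size, which for us is $2^d$.

Standard lower bounds for local privacy limit the divergence or Fisher information contributed by each user [10, 1, 5]. Our cubic bound needs a limit that scales with what the server already knows. Its hard instance encodes linear regression with very little noise, a problem that Sharan, Sidford and Valiant [20] studied under memory constraints. Rank-one antiferromagnets are familiar from number partitioning [19]. Our concentration lemma is related in spirit to the work of Klartag and Regev [17] on the spherical Radon transform.

Austin and Podder [4] express the entropy of Gibbs measures on locally tree-like graphs through local conditional entropies, assuming strong spatial mixing. Alpeev [3] proves a related formula under uniqueness assumptions. Our approximation theorem assumes neither. Its proof combines the Lovász extension [18], a discrete analogue of the Boué–Dupuis formula [6], and the pigeonhole argument of strong regularity lemmas [2].

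Greedy selection of conditioning variables is due to Bresler [8], and our covariance criterion is the one used by Goel [14]. Those algorithms recover the graph, assuming couplings bounded above and below. Feng, Guo and Zhang [12] sparsify zero-field ferromagnets for sampling. We use a simpler and coarser reduction (Lemma B.1).

## 3 Entropy and Graphical Models

Logarithms are natural. We write $H$ for Shannon entropy, $D$ for relative entropy, and $h$ for the binary entropy function. Concavity gives
$$|h(p)-h(q)|\le h(|p-q|)\le2\sqrt{|p-q|}.\tag{1}$$

We identify $x\in\{0,1\}^d$ with the spin vector $\sigma=2x-1$. A *zero-field Ising model* has probabilities proportional to $\exp(-\sum_{i<j}J_{ij}\mathbf 1[x_i\ne x_j])$. It is a *ferromagnet* if all $J_{ij}\ge0$.

A function $\phi$ is *supermodular* if $\phi(x\vee y)+\phi(x\wedge y)\ge\phi(x)+\phi(y)$. Let $\operatorname{osc}\phi=\max\phi-\min\phi$. For an integer $r\ge2$ and $\beta\ge1$, a distribution $Q=e^\Psi/Z$ is *$(r,\beta)$-attractive* if
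$$\Psi(x)=\sum_i\theta_ix_i+\sum_{e\subseteq[d],\,|e|\le r}\phi_e(x_e),\qquad\sum_e\operatorname{osc}\phi_e\le\beta d,$$
with every $\phi_e$ supermodular. The fields $\theta_i$ and the degrees are unrestricted.

## 4 Protocols and Evaluation Criteria

We use the sequentially interactive model of [7]. Each of $n$ users holds an independent sample and is contacted once. The server chooses that user's randomizer from the earlier messages and public randomness. The algorithm is *$\alpha$-locally differentially private* if changing a user's sample changes the probability of any set of that user's messages by a factor of at most $e^\alpha$.

Throughout, $0<\alpha\le1$. An algorithm *has error $\epsilon d$* on a family if, for each member, its output is within $\epsilon d$ of the entropy with probability at least $2/3$.

Our lower bounds use the following description of a randomizer. Let $\pi$ be the law of its message on one fixed input. On input $x$, the message $o$ has a density with respect to $\pi$ of the form
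$$1+(e^\alpha-1)f_o(x)\in[e^{-\alpha},e^\alpha],\qquad|f_o(x)|\le1.$$
Let $M_P$ be the law of the message when the input has law $P$. Since $D\le\chi^2$ and $e^\alpha(e^\alpha-1)^2\le9\alpha^2$,
$$D(M_P\,\|\,M_{P'})\le9\alpha^2\int(\mathrm E_Pf_o-\mathrm E_{P'}f_o)^2\,\pi(do).\tag{2}$$

## 5 Estimating Shannon Entropy of Attractive Joint Distributions

We consider three families. In each, an unknown subset of the variables may also be complemented.

- **(A)** The $(r,\beta)$-attractive distributions, for fixed $r$ and $\beta$.
- **(B)** All zero-field ferromagnets, with no bound on the couplings.
- **(C)** All tree-structured distributions on $\{0,1\}^d$.

### 5.1 Approximating Entropy by Conditioning on Few Variables

We first need a substitute for the Chow–Liu identity. Define
$$H_i^{(k)}=\min\{H(X_i\mid X_A):A\subseteq[i-1],\ |A|\le k\},\qquad H^{(k)}=\sum_iH_i^{(k)}.$$
The chain rule gives $H(X)\le H^{(k)}$. For attractive models this is nearly an equality, whatever the order of the variables.

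**Theorem 5.1.** *For all $r,\beta$ and $\epsilon\in(0,1)$ there is $k\le\exp\exp(\operatorname{poly}(r\beta/\epsilon))$ with the following property. For every $d$, every $X\sim\mu$ on $\{0,1\}^d$, and every $(r,\beta)$-attractive $Q$,*
$$H^{(k)}\le H(X)+D(\mu\,\|\,Q)+\epsilon d.$$

The proof extracts from each variable the randomness left after its best local prediction. These residuals look independent to any test that reads few of them. Replacing them by truly independent variables yields a distribution whose entropy is at least about $H^{(k)}$. Attractiveness ensures that the replacement hardly lowers the mean of $\Psi$, so the Gibbs variational principle bounds $H^{(k)}$.

### 5.2 Our Algorithm for Attractive Joint Distributions

To *query* a function $g$ with values in $[-1,1]$, the server asks a fresh user for a random sign with mean $\lambda g(x)$, where $\lambda=\tanh(\alpha/2)$. This takes one bit, and it is private because $(1+\lambda)/(1-\lambda)=e^\alpha$.

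Algorithm 1 samples a few indices and builds a conditioning set for each. Its parameters are
$$\tau=\frac{\epsilon^2}{256k},\qquad L=\lceil\tau^{-2}\rceil,\qquad R=\lceil32/\epsilon^2\rceil,$$
where $k$ is fixed in Appendix B using Theorem 5.1. It calls two subroutines, each with failure probability $\delta=1/(12RL)$.

- $\mathrm{Table}(i,A)$ queries the indicator of each value of $(X_i,X_A)$ and returns their joint law within $\ell_1$ error $\tau/8$.
- Median elimination [11] is given $N$ bounded random variables. It finds one whose mean is within $\zeta$ of the largest, using $O(N\zeta^{-2}\log(1/\delta))$ draws.

**Algorithm 1: Shannon entropy estimation for attractive distributions**

1. Repeat $R$ times:
   1. Draw $i$ uniformly from $[d]$ and set $A=\emptyset$.
   2. If $i>1$, repeat $L$ times:
      - From $\mathrm{Table}(i,A)$, compute the estimate $\hat p(x_A)$ of $\Pr[X_i=1\mid X_A=x_A]$.
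      - Run median elimination with $\zeta=\lambda\tau/2$ on the queries $\pm(x_i-\hat p(x_A))x_j$, for $j<i$.
      - Add the selected $j$ to $A$.
   3. Record the conditional entropy of $X_i$ given $X_A$ computed from $\mathrm{Table}(i,A)$.
2. Return $d$ times the average recorded value.

**Theorem 5.2.** *Algorithm 1 is $\alpha$-locally differentially private and has error $\epsilon d$ on each of the families (A), (B) and (C). It uses at most $Cd/\alpha^2$ users, each of whom reads at most $L+2$ variables and sends one bit. Here $C$ and $L$ depend only on $\epsilon$, and in case (A) also on $r$ and $\beta$.*

### 5.3 Lower Bound

**Theorem 5.3.** *Every sequentially interactive $\alpha$-locally differentially private algorithm with error $d/40$ on (A), (B) or (C) uses $\Omega(d/\alpha^2)$ users.*

This is a routine application of chi-square contraction [1]. We include it to show that Theorem 5.2 is tight.

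### 5.4 Comparison to Prior Work

The algorithm of [7] uses $\tilde O(d/(\alpha^2\epsilon^5))$ users on trees. Ours keeps the linear dependence on $d$ on expanders, on dense graphs, and at phase transitions. Family (A) also shows that higher-order interactions do not change this dependence when they are attractive. On trees the earlier algorithm remains preferable: it reads only pairs, allows any fixed alphabet, and is polynomial in $1/\epsilon$.

## 6 Estimating Shannon Entropy of Frustrated Joint Distributions

For $b\in\mathbb R^d$, the distribution proportional to $\exp(+(b\cdot\sigma)^2)$ belongs to family (B). Reversing the sign raises the cost by a factor of at least order $d^2$.

**Theorem 6.1.** *There is an absolute constant $\epsilon_0>0$ such that every sequentially interactive $\alpha$-locally differentially private algorithm with error $\epsilon_0d$ on the zero-field Ising models*
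$$\nu(\sigma)\propto\exp\big(-(b\cdot\sigma)^2\big),\qquad b\in\mathbb R^d,$$
*uses $\Omega(d^3/\alpha^2)$ users.*

In the hard instance, half of the spins form a nearly uniform vector $s\in\{\pm1\}^p$. The other half spell out $a\cdot s$ plus Gaussian noise in binary, for an unknown vector $a$. The entropy depends on the logarithm of the noise level, which is exponentially small. Informally, the server cannot see the noise until it knows $a$ to $\Omega(p)$ bits of precision, and each bit of precision costs $\Omega(p^2/\alpha^2)$ users.

The difficulty is to rule out cleverly chosen queries that gain precision faster. The next inequality does so. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm.

**Theorem 6.2.** *There are absolute constants $c\in(0,1/40]$ and $C_0$ such that the following holds for all large $p$. Let $f:\{\pm1\}^p\times\mathbb R\to[-1,1]$ be measurable, let $w\ge e^{-cp}$, and set*
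$$F(a)=\mathrm E\,f(s,\ a\cdot s+wG),$$
*where $s$ is uniform and $G$ is an independent standard normal. Then every real $\psi$ on $\mathbb R^p$ with $\|\psi\|_2=1$ and weak gradient in $L^2$ satisfies*
$$\int|\nabla F(a)|^2\psi(a)^2\,da\le\frac{C_0}{p^2}\big(1+\|\nabla\psi\|_2^2\big).$$

We apply this with $\psi^2$ equal to the server's posterior density for $a$. Up to a constant, $\alpha^2$ times the left side bounds the Fisher information in the next message. The right side is governed by the Fisher information $4\|\nabla\psi\|_2^2$ already collected.

### 6.1 Comparison to Prior Work

The lower bound for interactive algorithms in [7] is linear in $d$ and concerns pair observations. Theorem 6.1 allows arbitrary randomizers. It also exceeds the $\tilde O(d^2/\alpha^2)$ users needed to estimate every pair marginal to constant accuracy, as the Chow–Liu algorithm does.

A worst-case Fisher information bound, as in [5], allows order $\alpha^2/w^2$ per user in our instance. This is exponentially large and gives no useful conclusion. Theorem 6.2 replaces that additive bound by a multiplicative one. The hard models have exponentially large couplings, but family (B) allows such couplings too, so the separation is due to their signs.

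## 7 Conclusion and Future Work

Linear sample complexity extends from Boolean trees to broad classes of attractive models. It fails by a factor of at least order $d^2$ for general Ising models.

We have not proved an upper bound matching Theorem 6.1, and we do not know the complexity of frustrated models with bounded couplings. It also remains open whether Theorem 5.2 holds for all log-supermodular distributions, or with polynomial dependence on $1/\epsilon$.

## Appendix A. Proof of Theorem 5.1

The Lovász extension of $\phi$ to the solid cube is $\bar\phi(z)=\int_0^1\phi(\mathbf 1[z>t])\,dt$. It agrees with $\phi$ at Boolean points, has the same oscillation, and satisfies $|\bar\phi(z)-\bar\phi(z')|\le\operatorname{osc}\phi\cdot\|z-z'\|_1$. It is concave when $\phi$ is supermodular [18].

Let $\ell(u)=h'(u)=\log\frac{1-u}u$. This function is decreasing and antisymmetric about $1/2$. Hence, for $U$ uniform on $[0,1]$ and any $[0,1]$-valued random variable $W$,
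$$|\mathrm E[\ell(U)W]|\le\int_0^{\mathrm EW}\ell=h(\mathrm EW).\tag{3}$$

**Lemma A.1.** *Let $U_1,\dots,U_d$ be independent and uniform on $[0,1]$, and let $z_i\in[0,1]$ be a function of $U_1,\dots,U_i$. Then*
$$\log Z\ge\mathrm E\bar\Psi(z)+\sum_i\mathrm E[\ell(U_i)z_i].$$

*Proof.* Fix $t$ and put $Y_i=\mathbf 1[z_i>t]$. The vector $Y_{<i}$ is a function of $U_{<i}$. Applying (3) conditionally on $U_{<i}$ gives
$$H(Y)\ge\sum_iH(Y_i\mid U_{<i})\ge\sum_i\mathrm E[\ell(U_i)Y_i].$$
Substitute this into the Gibbs inequality $\log Z\ge\mathrm E\Psi(Y)+H(Y)$ and integrate over $t$. ∎

Let $T=\lceil(4r\beta/\epsilon)^2\rceil$ and $m=r^T$. Define $\eta>0$ by $6\sqrt\eta+(2r+1)\beta\eta=\epsilon/2$. Put $\kappa=2\eta^2/m$ and $N=\lceil4/(\epsilon\kappa)\rceil$.

**Step 1: predictors that are hard to improve.** Let $k_0=0$ and $k_{j+1}=m(k_j+1)$. The numbers $H^{(k_j)}$ are nonincreasing and lie in $[0,d]$. So some $k=k_j$ with $j<N$ satisfies $H^{(k)}-H^{(m(k+1))}\le d/N$. Let
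$$\mathcal G=\{i:H_i^{(k)}-H_i^{(m(k+1))}\le\kappa\}.$$
At most $d/(N\kappa)\le\epsilon d/4$ indices lie outside $\mathcal G$. Choose $A_i$ attaining $H_i^{(k)}$, and put $p_i=\mathrm E[X_i\mid X_{A_i}]$.

**Step 2: residuals.** Let $V_1,\dots,V_d$ be independent uniforms, independent of $X$. Define
$$\tilde U_i=\begin{cases}p_iV_i&\text{if }X_i=1,\\p_i+(1-p_i)V_i&\text{if }X_i=0.\end{cases}$$
Each $\tilde U_i$ is uniform, and
$$\mathrm E[\ell(\tilde U_i)X_i]=\mathrm Eh(p_i)=H_i^{(k)}.\tag{4}$$

Suppose $j\in\mathcal G$, $A_j\subseteq S\subseteq[j-1]$ and $|S|\le m(k+1)$. Put $q=\mathrm E[X_j\mid X_S]$. Given $(X_S,V_{<j})$, the density of $\tilde U_j$ is $q/p_j$ below $p_j$ and $(1-q)/(1-p_j)$ above it. Its expected relative entropy from the uniform law is therefore
$$H(X_j\mid X_{A_j})-H(X_j\mid X_S)\le\kappa.$$
By convexity, the same bound holds when we condition on any function of $(X_S,V_{<j})$.

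Now let $B\subseteq\mathcal G$ with $|B|\le m$, and let $j\in B$. The vector $\tilde U_{B\cap[j-1]}$, with or without one extra variable $X_i$ for $i<j$, is such a function. Indeed, the required set $S$ has size at most $1+k+(m-1)(k+1)=m(k+1)$. The chain rule gives, for every $i$,
$$D(\tilde U_B\,\|\,U_B)\le m\kappa,\qquad I(X_i;\tilde U_{B\setminus[i]}\mid\tilde U_{B\cap[i]})\le m\kappa.$$
By Pinsker's inequality,
$$\mathrm{TV}(\tilde U_B,U_B)\le\eta,\qquad\mathrm E\big|\mathrm E[X_i\mid\tilde U_B]-\mathrm E[X_i\mid\tilde U_{B\cap[i]}]\big|\le\eta.\tag{5}$$

**Step 3: predicting $X_i$ from the residuals.** Call $B$ *admissible for $i$* if $B\subseteq\mathcal G\cap[i]$, and $i\in B$ whenever $i\in\mathcal G$. For $s\ge1$, let $v_i(s)\in[0,1]$ be the maximum of $\mathrm E[\mathrm E[X_i\mid\tilde U_B]^2]$ over admissible $B$ of size at most $s$.

Put $\omega_i=\sum_{e\ni i}\operatorname{osc}\phi_e$, so that $\sum_i\omega_i\le r\beta d$. By telescoping, there is $s\in\{1,r,\dots,r^{T-1}\}$ for which the increments $\Delta_i=v_i(rs)-v_i(s)$ satisfy $\sum_i\omega_i\Delta_i\le r\beta d/T$. Cauchy–Schwarz gives
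$$\sum_i\omega_i\sqrt{\Delta_i}\le r\beta d/\sqrt T\le\epsilon d/4.\tag{6}$$

Let $B_i$ attain $v_i(s)$. Choose a Borel function $f_i$ of the coordinates in $B_i$, with values in $[0,1]$, such that $f_i(\tilde U)=\mathrm E[X_i\mid\tilde U_{B_i}]$.

For each $e$, the set $B_e=\bigcup_{i\in e}B_i$ has size at most $rs\le m$. If $i\in e$, then $B_e\cap[i]$ is admissible for $i$ and contains $B_i$. Orthogonality of conditional expectations and (5) give
$$\mathrm E\big|f_i(\tilde U)-\mathrm E[X_i\mid\tilde U_{B_e}]\big|\le\sqrt{\Delta_i}+\eta.\tag{7}$$

**Step 4: substituting independent variables.** By (5), $|\mathrm Ef_i(U)-\mathrm EX_i|\le\eta$. Shrink $f_i(U)$ linearly toward $0$ or toward $1$ to obtain $z_i$ with $\mathrm Ez_i=\mathrm EX_i$. The difference $z_i-f_i(U)$ has constant sign and mean absolute value at most $\eta$.

We apply Lemma A.1 to $z$. The field terms have exactly the same means as under $\mu$. For an interaction term, we use (5), then (7), then Jensen's inequality:
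$$\begin{aligned}\mathrm E\bar\phi_e(z_e)&\ge\mathrm E\bar\phi_e\big((f_i(\tilde U))_{i\in e}\big)-(r+1)\eta\operatorname{osc}\phi_e\\&\ge\mathrm E\bar\phi_e\big(\mathrm E[X_e\mid\tilde U_{B_e}]\big)-\Big((2r+1)\eta+\sum_{i\in e}\sqrt{\Delta_i}\Big)\operatorname{osc}\phi_e\\&\ge\mathrm E\phi_e(X_e)-\Big((2r+1)\eta+\sum_{i\in e}\sqrt{\Delta_i}\Big)\operatorname{osc}\phi_e.\end{aligned}$$
Summing over $e$ and using (6),
$$\mathrm E\bar\Psi(z)\ge\mathrm E\Psi(X)-(2r+1)\beta\eta d-\epsilon d/4.$$

If $i\in\mathcal G$, then $i\in B_i$, so (4) gives $\mathrm E[\ell(\tilde U_i)f_i(\tilde U)]=H_i^{(k)}$. Couple $U_{B_i}$ and $\tilde U_{B_i}$ so that they differ with probability at most $\eta$. By (3) and (1), this event contributes at most $2\sqrt\eta$ in absolute value to each of $\mathrm E[\ell(U_i)f_i(U)]$ and $\mathrm E[\ell(\tilde U_i)f_i(\tilde U)]$. Passing from $f_i(U)$ to $z_i$ costs another $2\sqrt\eta$. Thus
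$$\mathrm E[\ell(U_i)z_i]\ge H_i^{(k)}-6\sqrt\eta.$$
If $i\notin\mathcal G$, then $z_i$ does not depend on $U_i$, and $\mathrm E[\ell(U_i)z_i]=0\ge H_i^{(k)}-1$.

Lemma A.1 now yields $\log Z\ge\mathrm E\Psi(X)+H^{(k)}-\epsilon d$. Finally, $\log Z-\mathrm E\Psi(X)=H(X)+D(\mu\|Q)$. Since $H^{(k_N)}\le H^{(k)}$, the theorem holds with the value $k_N\le(2m)^N$. ∎

## Appendix B. Proof of Theorem 5.2

Call $\mu$ *log-supermodular* if $\mu(x\vee y)\mu(x\wedge y)\ge\mu(x)\mu(y)$. Members of (A) have this property once the complementations are undone.

**Lemma B.1.** *Let $\mu$ belong to (B) or (C), and let $0<t\le1/2$. After complementing suitable variables, $\mu$ is log-supermodular and $D(\mu\|Q)\le2td$ for some $(2,1/t)$-attractive $Q$.*

*Proof.* For the divergence bound it suffices to find $Q$ with $\mu\le(1-t)^{-d}Q$ pointwise.

For a tree, complement variables from the root downward so that each transition matrix has nonnegative determinant. Each factor of $\mu$ is then log-supermodular. Define $Q$ by replacing every root and transition probability $P$ with $(1-t)P+t/2$. Determinants keep their signs, and each log-factor has oscillation at most $\log(2/t)\le1/t$.

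A ferromagnet is log-supermodular by definition of its weights. Let $Z(J)$ be its normalizing constant. Choose $J'$ to minimize
$$\log Z(J')+t\sum_{i<j}J'_{ij}\qquad\text{subject to }0\le J'\le J,$$
and let $Q$ have couplings $J'$. Comparison with zero couplings gives $\sum J'_{ij}\le d/t$. If $J'_{ij}<J_{ij}$, first-order optimality gives $Q(x_i\ne x_j)\le t$.

Take a spanning forest of the pairs with $J'_{ij}<J_{ij}$. Griffiths' second inequality [16] states that any two products of spins are nonnegatively correlated in a zero-field ferromagnet. Since $\mathbf 1[x_i=x_j]=(1+\sigma_i\sigma_j)/2$, all forest edges agree with $Q$-probability at least $(1-t)^d$. On that event, $J$ and $J'$ give the same unnormalized weight. Hence $Z(J)\ge(1-t)^dZ(J')$, and $\mu/Q\le Z(J')/Z(J)\le(1-t)^{-d}$. ∎

Apply Lemma B.1 with $t=\epsilon/16$ where needed, and Theorem 5.1 with $\epsilon/8$. This fixes $k\ge1$, independent of $d$, such that
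$$H^{(k)}\le H(X)+\epsilon d/4.\tag{8}$$

Fix $i$. Write $p_A=\mathrm E[X_i\mid X_A]$ and $c_j(A)=\mathrm E[(X_i-p_A)X_j]$. Complementing variables changes neither $|c_j(A)|$ nor any entropy. The next lemma uses Newman's covariance comparison [22].

**Lemma B.2.** *If $\mu$ is log-supermodular and $A,S\subseteq[i-1]$, then*
$$H(X_i\mid X_A)\le H(X_i\mid X_S)+2\Big(2\sum_{j\in S}|c_j(A)|\Big)^{1/2}.$$

*Proof.* Conditioning on $X_A$ preserves log-supermodularity. By the FKG inequality [13], increasing functions are then nonnegatively correlated. For fixed $X_A$, the indicator $g=\mathbf 1[p_{A\cup S}>p_A]$ is a Boolean function of $X_S$, so $\sum_{j\in S}x_j-g$ is increasing. Therefore
$$\operatorname{Cov}(X_i,g\mid X_A)\le\sum_{j\in S}\operatorname{Cov}(X_i,X_j\mid X_A).$$
Taking expectations gives $\frac12\mathrm E|p_{A\cup S}-p_A|\le\sum_{j\in S}c_j(A)$. Now use (1), Jensen's inequality, and $H(X_i\mid X_{A\cup S})\le H(X_i\mid X_S)$. ∎

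The algorithm makes at most $3RL$ subroutine calls, so they all succeed with probability at least $3/4$. Assume that they do.

A table with $\ell_1$ error $\tau/8$ gives $\mathrm E|\hat p-p_A|\le\tau/4$. Each selected $j$ therefore satisfies
$$|c_j(A)|\ge\max_{j'<i}|c_{j'}(A)|-\tau.$$
Also $c_j(A)=\mathrm E[(p_{A\cup\{j\}}-p_A)X_j]$, so $c_j(A)^2\le\mathrm Ep_{A\cup\{j\}}^2-\mathrm Ep_A^2$. These increments sum to at most $1/4$. In one of the $L$ iterations, the selected index thus has $|c_j(A)|<\tau$, and every candidate has $|c_{j'}(A)|<2\tau$.

At that iteration, Lemma B.2 gives $H(X_i\mid X_A)\le H_i^{(k)}+4\sqrt{k\tau}=H_i^{(k)}+\epsilon/4$. Later iterations can only lower this entropy. By (1), the last table estimates it within $\tau/8+\sqrt\tau\le\epsilon/8$. The recorded value therefore lies in
$$\big[H(X_i\mid X_{<i})-\epsilon/8,\ \ H_i^{(k)}+3\epsilon/8\big].$$

Apply Hoeffding's inequality to both endpoints, as functions of the random index $i$, with deviation $\epsilon/4$. Together with (8), this gives error at most $7\epsilon d/8$. The total failure probability is at most $1/4+2e^{-4}<1/3$.

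Since $\lambda\ge\alpha/3$, the number of users is
$$O\Big(\frac{RL\log(RL)}{\alpha^2}\big(d\tau^{-2}+2^{O(L)}\big)\Big).$$
Each user answers one query on at most $L+2$ variables. ∎

## Appendix C. Proof of Theorem 5.3

Assume $d$ is even; otherwise add one independent uniform spin. Choose a uniform perfect matching. Let $\nu$ make the matched pairs independent, with unbiased spins and correlations $\pm1/2$ of independent random signs. Every such $\nu$ belongs to all three families, as does the uniform distribution $u$. Their entropies differ by $\frac d2(\log2-h(1/4))>0.06d$.

Put $\hat\nu(S)=\mathrm E_\nu\prod_{i\in S}\sigma_i$. By sign symmetry, $\mathrm E[\hat\nu(S)\hat\nu(S')]=0$ for $S\ne S'$. Odd sets have coefficient zero. If $|S|=2j>0$, then $S$ is a union of matched pairs with probability at most $(2j-1)/(d-1)$, so
$$\mathrm E\hat\nu(S)^2\le4^{-j}\frac{2j-1}{d-1}\le\frac1d.$$
By Parseval's identity, $\mathrm E(\mathrm E_\nu f-\mathrm E_uf)^2\le1/d$ for every fixed $f$ with $|f|\le1$.

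Let $\mathbb P_u$ and $\mathbb P_\nu$ be the laws of the transcript. In the chain rule for $D(\mathbb P_u\|\mathbb P_\nu)$, the history is drawn from $\mathbb P_u$ and is independent of $\nu$. Thus (2) gives $\mathrm ED(\mathbb P_u\|\mathbb P_\nu)\le9n\alpha^2/d$. An algorithm with error $d/40$ has $\mathrm{TV}(\mathbb P_u,\mathbb P_\nu)\ge1/3$ for every $\nu$. Pinsker's inequality completes the proof. ∎

## Appendix D. Proof of Theorem 6.1

We use Theorem 6.2, which is proved in Appendix E. Let $\gamma_v$ be the density of $N(0,v)$. Assume that $d=2p$ is large; for odd $d$, add a spin with $b_i=0$.

**Step 1: the models.** Write $\sigma=(s,t)$ with $s,t\in\{\pm1\}^p$. Put
$$\Delta=4p\,2^{-p},\qquad y=\frac\Delta2\sum_{j=1}^p2^{j-1}t_j.$$
As $t$ varies, $y$ runs once through the midpoints of the $2^p$ cells of length $\Delta$ that partition $[-2p,2p]$. Let $w_0=e^{-cp}$ and $w_1=e^{-cp/2}$. For $a\in[-1,1]^p$ and $w\in\{w_0,w_1\}$, define
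$$\nu_{a,w}(s,t)=Z_{a,w}^{-1}\,2^{-p}\,\Delta\,\gamma_{w^2}(y-a\cdot s).$$
Since $y-a\cdot s$ is a linear form in $\sigma$, this model has the form required by the theorem.

Let $\tilde\nu_{a,w}$ be the law obtained by drawing $s$ uniformly and rounding $a\cdot s+wG$ to the nearest midpoint. Replacing the Gaussian mass of each cell by $\Delta$ times the density at its midpoint has total error at most $\Delta\|\gamma_{w^2}'\|_1\le\Delta/w$. Since $|a\cdot s|\le p$, the Gaussian mass outside $[-2p,2p]$ is at most $2e^{-p^2/2}$. Consequently, uniformly in $a$,
$$Z_{a,w}=1+o(1),\qquad\|\nu_{a,w}-\tilde\nu_{a,w}\|_1\le2^{-p/2}.\tag{9}$$
The same Riemann-sum estimate shows that $(y-a\cdot s)^2/w^2$ has mean $O(1)$ under $\nu_{a,w}$. Hence
$$H(\nu_{a,w})=p\log2+\log(w/\Delta)+O(1).$$

The two noise levels give entropies that differ by $cp/2-O(1)$. With $\epsilon_0=c/10$, an algorithm with error $\epsilon_0d$ therefore identifies $w$ with probability at least $2/3$, whatever $a$ is.

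Put $\zeta=9C_0\alpha^2/p^2$, and suppose for a contradiction that
$$\zeta n\le cp/2.\tag{10}$$
By (2) and (9), replacing $\nu_{a,w}$ by $\tilde\nu_{a,w}$ changes the transcript law by relative entropy at most $9n\alpha^22^{-p}=o(1)$. We may therefore work with $\tilde\nu_{a,w}$.

**Step 2: Fisher information grows slowly.** Draw $a$ from the density $\psi_0^2$, where $\psi_0(a)=\prod_i\cos(\pi a_i/2)$ on $[-1,1]^p$ and $\psi_0=0$ elsewhere. Then $1+\|\nabla\psi_0\|_2^2\le3p$.

Run the protocol with noise level $w_0$. Let $\psi_j^2$ be the posterior density of $a$ given the public randomness and the first $j$ messages. Put $\Phi_j=1+\mathrm E\|\nabla\psi_j\|_2^2$.

Fix such a history, and describe the next randomizer by $\pi$ and $f_o$ as in Section 4. Given $a$, its message has density
$$L_o(a)=1+(e^\alpha-1)F_o(a),\qquad F_o(a)=\mathrm E_{\tilde\nu_{a,w_0}}f_o.$$
The rounding construction defines $F_o$ on all of $\mathbb R^p$. Composing $f_o$ with the rounding map puts $F_o$ in the form of Theorem 6.2.

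The message has marginal density $Z_o=\int\psi_j^2L_o$, and $\psi_{j+1}=\psi_j\sqrt{L_o/Z_o}$. The conditional mean of $\|\nabla\psi_{j+1}\|_2^2$ is therefore
$$\int\big\|\nabla(\psi_j\sqrt{L_o})\big\|_2^2\,\pi(do)=\|\nabla\psi_j\|_2^2+\iint\psi_j^2\,\frac{|\nabla L_o|^2}{4L_o}\,da\,\pi(do).$$
The cross term vanishes because $\int L_o(a)\,\pi(do)=1$ for every $a$. Since $|\nabla L_o|^2/L_o\le9\alpha^2|\nabla F_o|^2$, Theorem 6.2 gives
$$\Phi_{j+1}\le(1+\zeta)\Phi_j,\qquad\text{and so}\qquad\Phi_j\le3p(1+\zeta)^j.\tag{11}$$

**Step 3: the noise level stays hidden.** Let $F_o^+(a)=\mathrm E_{\tilde\nu_{a,w_1}}f_o$. Let $g$ be a standard Gaussian vector, and define $\rho$ by $p\rho^2=w_1^2-w_0^2$. For every $s$ we have $g\cdot s\sim N(0,p)$, so $F_o^+(a)=\mathrm EF_o(a+\rho g)$.

We use Minkowski's inequality and then apply Theorem 6.2 to translates of $\psi_j$:
$$\begin{aligned}\|(F_o^+-F_o)\psi_j\|_2&\le\mathrm E\int_0^1\rho|g|\,\big\|\,|\nabla F_o(\cdot+u\rho g)|\,\psi_j\big\|_2\,du\\&\le w_1\Big(\frac{C_0}{p^2}\big(1+\|\nabla\psi_j\|_2^2\big)\Big)^{1/2}.\end{aligned}$$

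Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of $a$ and the transcript under the two noise levels. The chain rule, together with (2), (11) and (10), gives
$$D(\mathbb P_0\|\mathbb P_1)\le w_1^2\,\zeta\sum_{j<n}\Phi_j\le3p\,e^{-cp}e^{\zeta n}\le3p\,e^{-cp/2}=o(1).$$
No test can then identify $w$ with probability $2/3$. Thus (10) fails, and $n>cp^3/(18C_0\alpha^2)$. ∎

## Appendix E. Proof of Theorem 6.2

Throughout, $p$ is large, $g$ is a standard Gaussian vector in $\mathbb R^p$, and $C$ denotes absolute constants. Bessel's inequality gives
$$|\mathrm E_s[s\,v(s)]|\le\max_s|v(s)|\quad\text{for every real function }v.\tag{12}$$

We use one random matrix bound [21, Theorem 5.39]. A $p\times q$ matrix of independent uniform signs has least singular value at least $\sqrt p-C\sqrt q-t$ with probability at least $1-2e^{-t^2/C}$.

We can therefore fix $c\in(0,1/40]$ with the following property. If $q\le40cp$ and $s^1,\dots,s^q$ are independent uniform sign vectors, their Gram matrix $\Gamma=(s^i\cdot s^j/p)_{ij}$ satisfies
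$$\Pr\big[\Gamma\not\succeq\tfrac12I\big]\le e^{-80cp}.\tag{13}$$

The first lemma says that rapidly oscillating functions of $g\cdot s$ almost always cancel when averaged over $s$.

**Lemma E.1.** *Suppose the functions $v_s:\mathbb R\to\mathbb R$ satisfy $\|v_s\|_\infty\le M$ and $\|v_s*\gamma_{1/2}\|_\infty\le\eta$ for every $s$. With probability at least $1-e^{-8cp}$,*
$$\big|\mathrm E_s[s\,v_s(g\cdot s/\sqrt p)]\big|\le C\big(\sqrt{M\eta}+Me^{-5cp}\big).$$

*Proof.* Scale so that $M=1$. By increasing $\eta$ if necessary, we may assume $\eta\ge e^{-10cp}$ and aim for the bound $C\sqrt\eta$. By (12), we may also assume $\eta\le1/e$.

Let $q$ be the largest even integer not exceeding $40cp/\log(1/\eta)$. This ratio lies in $[4,40cp]$, so
$$e^{-40cp}\le\eta^q\le e^{-20cp}.$$

Call the vector in the statement $Y$, and fix a unit vector $z$. Then
$$\mathrm E(z\cdot Y)^q=\mathrm E_{s^1,\dots,s^q}\Big[\prod_j(z\cdot s^j)\ \mathrm E_g\prod_jv_{s^j}(g\cdot s^j/\sqrt p)\Big].$$
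Suppose $\Gamma\succeq\frac12I$. The Gaussian vector $(g\cdot s^j/\sqrt p)_j$ is then distributed as a sum of independent $N(0,\Gamma-\frac12I)$ and $N(0,\frac12I)$ vectors. Integrating over the second one bounds the inner expectation by $\eta^q$ in absolute value. For other $\Gamma$, we bound it by $1$.

Since $\mathrm E\prod_j(z\cdot s^j)^2=1$, Cauchy–Schwarz and (13) give
$$\mathrm E(z\cdot Y)^q\le\eta^q+e^{-40cp}\le2\eta^q.$$
Markov's inequality yields $\Pr[|z\cdot Y|>\sqrt\eta]\le2\eta^{q/2}\le2e^{-10cp}$.

Split the coordinates into at most $2/c$ blocks, each of size at most $cp$. The unit sphere of a block has a $\frac12$-net of size at most $5^{cp}$. Take a union bound over all these nets. With probability at least $1-e^{-8cp}$, each block of $Y$ has norm at most $2\sqrt\eta$, and then $|Y|\le\sqrt{8\eta/c}$. ∎

The second lemma says that the set where $\nabla F$ is large is exponentially thin, at every scale and around every point.

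**Lemma E.2.** *There is an absolute constant $K$ such that, for all $a_0\in\mathbb R^p$ and $0<\rho\le p$,*
$$\Pr\Big[|\nabla F(a_0+\rho g)|>\frac K{\rho\sqrt p}\Big]\le e^{-7cp}.$$

*Proof.* Define $u_s(t)=\mathrm E_Gf(s,\ a_0\cdot s+\rho\sqrt p\,t+wG)$. Then $\|u_s\|_\infty\le1$ and $\|u_s'\|_\infty\le\rho\sqrt p/w\le p^{3/2}e^{cp}$. Moreover,
$$\rho\sqrt p\,\nabla F(a_0+\rho g)=\mathrm E_s[s\,u_s'(g\cdot s/\sqrt p)].\tag{14}$$

Fix a real even Schwartz function $\kappa$ with $\hat\kappa(\xi):=\int\kappa(t)e^{-i\xi t}dt=1$ for $|\xi|\le1$. For $j\ge0$, put
$$\kappa_j(t)=2^j\kappa(2^jt),\qquad e_j=\gamma_{1/2}'-\gamma_{1/2}'*\kappa_j.$$
The transform $\hat e_j(\xi)=i\xi e^{-\xi^2/4}(1-\hat\kappa(2^{-j}\xi))$ vanishes for $|\xi|\le2^j$. Cauchy–Schwarz and Plancherel's theorem give
$$\|e_j\|_1\le C\big(\|\hat e_j\|_2+\|(\hat e_j)'\|_2\big)\le Ce^{-4^j/8}.$$

Choose $J$ with $p\le2^J<2p$, and decompose
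$$u_s'=u_s*\kappa_0'+\sum_{j<J}u_s*(\kappa_{j+1}'-\kappa_j')+(u_s'-u_s'*\kappa_J).$$
We bound the contribution of each piece to (14).

- The first piece contributes at most $\|\kappa'\|_1$, by (12).
- The $j$th summand has supremum at most $C2^j$. Its convolution with $\gamma_{1/2}$ is $u_s*(e_j-e_{j+1})$, which is at most $Ce^{-4^j/8}$ in absolute value. Lemma E.1 bounds its contribution by $C(2^{j/2}e^{-4^j/16}+2^je^{-5cp})$. These bounds have sum $O(1)$.
- The last piece has supremum at most $Cp^{3/2}e^{cp}$. Its convolution with $\gamma_{1/2}$ is $u_s*e_J$, which is at most $Ce^{-p^2/8}$ in absolute value. Lemma E.1 bounds its contribution by $o(1)$.

The total failure probability is at most $(J+1)e^{-8cp}\le e^{-7cp}$. ∎

It remains to show that $\psi$ cannot concentrate on such thin sets without having a large gradient. This is a form of the uncertainty principle.

Fix $\lambda\ge1/p$. Put $B=\{a:|\nabla F(a)|>\lambda\}$ and $\rho=K/(\lambda\sqrt p)$, so that $\rho\le p$. Define the smoothing operator $P\chi(a)=\mathrm E\chi(a+\rho g)$. Lemma E.2 says that $P\mathbf 1_B\le e^{-7cp}$ everywhere. Jensen's inequality and the symmetry of $P$ give
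$$\int_B|P\chi|^2\le\int_BP(|\chi|^2)=\int|\chi|^2\,P\mathbf 1_B\le e^{-7cp}\|\chi\|_2^2.\tag{15}$$

Let $\hat\psi$ be the unitary Fourier transform of $\psi$. Write $\psi=\psi_{\rm lo}+\psi_{\rm hi}$, where $\psi_{\rm lo}$ keeps the frequencies with $\rho^2|\xi|^2\le cp$. The operator $P$ multiplies frequency $\xi$ by $e^{-\rho^2|\xi|^2/2}$. Hence $\psi_{\rm lo}=P\chi$ for some $\chi$ with $\|\chi\|_2^2\le e^{cp}$. By (15),
$$\int_{\{|\nabla F|>\lambda\}}\psi^2\le2e^{-6cp}+2\int_{|\xi|>\sqrt c\,p\lambda/K}|\hat\psi(\xi)|^2\,d\xi.\tag{16}$$

By (12), $|\nabla F|\le1/w\le e^{cp}$ everywhere. Multiply (16) by $2\lambda$ and integrate over $1/p\le\lambda\le e^{cp}$. The levels below $1/p$ contribute at most $p^{-2}$, so
$$\int|\nabla F|^2\psi^2\le\frac1{p^2}+2e^{-4cp}+\frac{2K^2}{cp^2}\int|\xi|^2|\hat\psi(\xi)|^2\,d\xi.$$
The last integral equals $\|\nabla\psi\|_2^2$, which proves the theorem. ∎
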